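\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\pa}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pt}{\widetilde{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\loss}{\mathrm{Loss}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calO}{\mathcal{O}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{Ass}{Assumption}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Cor}[The]{Corollary}
\newtheorem{Def}[The]{Definition}
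\theoremstyle{remark}
\newtheorem{Rem}[The]{Remark}
\numberwithin{equation}{section}

\title{Small Noise Fluctuations of Adaptive Multilevel Splitting with a Fixed Number of Clones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adaptive Multilevel Splitting (AMS) algorithm estimates the probability that a diffusion reaches a target set, using $N$ clones selected by an importance function. C\'erou, Martel and Rousset computed the small noise exponent of its relative variance after sending $N$ to infinity, and left the case of a fixed $N$ open. This exponent is obtained here for every $N\geq2$, for elliptic diffusions in any dimension whose drift decreases the importance function. It is given by a minimisation problem over trees of trajectories, whose running cost is the principal eigenvalue of an explicit finite matrix. An exact identity between the algorithms with $N$ and with two clones then yields the exponent when $N$ grows as the noise vanishes. For exponential growth the condition on the drift is not needed, and the earlier formula is recovered as the extreme case. Examples show that the two limits do not commute, and that a large deviations principle alone does not imply the existence of the exponent at fixed $N$.
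\end{abstract}

\tableofcontents

\section{Introduction}

Consider a diffusion $\pa X^\eps$ with noise of variance $\eps$, started at $x_0$, together with a reference set $A$ and a target set $B=\{\xi\geq l_B\}$. The quantity of interest is the probability $p^\eps$ that $\pa X^\eps$ enters $B$ before $A$. It decays like $\e^{-U_*/\eps}$, where $U_*=U(x_0,B)$ is the Freidlin--Wentzell cost of reaching $B$.\medskip

The AMS algorithm \cite{CG,GHM} estimates $p^\eps$ with $N$ copies of the process, called clones. At each iteration, the clone with the lowest maximum of the \emph{importance function} $\xi$ is killed, and a new one is branched from a survivor at that level. If $J^N$ iterations are needed to bring all the clones to $B$, then
\[
p^{\eps,N}=(1-1/N)^{J^N}
\]
is an unbiased estimator of $p^\eps$ \cite{BGGLR}. Following \cite{CMR}, its efficiency is measured by
\begin{equation}\label{eq:eff}
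\calE^\eps_N=\eps\log\big(N V^\eps_N\big),\qquad V_N^\eps=\Var\big(p^{\eps,N}/p^\eps\big).
\end{equation}
For crude Monte Carlo this quantity tends to $U_*$. A limit equal to $0$ means asymptotic efficiency.\medskip

The main theorem of C\'erou, Martel and Rousset \cite{CMR} states that, under large deviations assumptions,
\begin{equation}\label{eq:CMR}
\lim_{\eps\to0}\lim_{N\to\infty}\calE^\eps_N=\sup_{l\in[\xi(x_0),l_B]}\loss(l),
\end{equation}
where
\[
\loss(l)=2U_*-\inf_{\xi(y)=l}\big[U^{(l)}(x_0,y)+2U(y,B)\big]-U(x_0,\{\xi=l\}),
\]
and $U^{(l)}$ is the cost restricted to trajectories in $\{\xi\leq l\}$. Their proof starts from the variance in the central limit theorem of \cite{CDGR}, so that $N$ has to go to infinity first. They state the limit $\eps\to0$ at fixed $N$ as an open problem, and note that the opposite order of limits also matters in practice.\medskip

The main result of this paper, Theorem~\ref{th:fixed}, solves this problem for elliptic diffusions whose drift $b$ satisfies $b\cdot\nabla\xi<0$ between the initial and the target levels. For every $N\geq2$,
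\begin{equation}\label{eq:intro}
\lim_{\eps\to0}\calE^\eps_N=2U_*-\inf_{\calT}\bigg[\sum_{e}I_\lambda(\pa x^e)+\int_{\xi(x_0)}^{l_B}\Lambda\big(\lambda(y^e_l):e\text{ alive at }l\big)\,\dd l\bigg].
\end{equation}
The infimum runs over trees of trajectories $\pa x^e$ with at most $N$ branches at each level, and $y_l^e$ is the position of branch $e$ at level $l$. The function $\lambda=-2b\cdot\nabla\xi/|\sigma^T\nabla\xi|^2$, where $\sigma$ is the diffusion coefficient, is a killing rate per unit level. The functional $I_\lambda$ is the Freidlin--Wentzell action minus the integral of $\lambda$, and $-\Lambda$ is the principal eigenvalue of a matrix describing a Moran model with $N$ individuals. The theorem also gives the exponent of every positive moment of the estimator.\medskip

The second result, Theorem~\ref{th:growing}, connects \eqref{eq:intro} with \eqref{eq:CMR}. The right hand side of \eqref{eq:CMR} is the first term of an explicit sequence $(\loss_k)_{k\geq1}$, and if $N_\eps\to\infty$ with $\eps\log N_\eps\to\alpha\in[0,\infty]$, then
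\begin{equation}\label{eq:intro2}
\lim_{\eps\to0}\calE^\eps_{N_\eps}=\sup_{k\geq1}\big[\loss_k-(k-1)\alpha\big].
\end{equation}
For $\alpha>0$ no sign condition on $b\cdot\nabla\xi$ is required. The value at $\alpha=\infty$ is \eqref{eq:CMR}, and the value at $\alpha=0$ is also $\lim_N\lim_\eps\calE_N^\eps$. The proof rests on a non-asymptotic identity between $N$ clones and two clones (Theorem~\ref{th:dual}).\medskip

The two orders of limits can give opposite answers. In Proposition~\ref{pro:ex}, the exponent \eqref{eq:CMR} is arbitrarily close to $0$, while for every fixed $N$ the exponent is arbitrarily close to that of crude Monte Carlo. The same construction shows that under the assumptions of \cite{CMR} alone, the limit at fixed $N$ need not exist.\medskip

Section~\ref{sec:not} collects the notation, and Section~\ref{sec:frame} states the assumptions and the results. Section~\ref{sec:insight} contains their interpretation, the examples and a comparison with earlier work. The three theorems are proved in Section~\ref{sec:proofs}.

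\section{Summary of notations}\label{sec:not}

The state space $E$ is $\R^d$ or the flat cylinder $\R^{d-1}\times(\R/2\pi\mathbb Z)$. The open ball with centre $y$ and radius $\delta$ is $\calO_\delta(y)$. The \emph{level} of a point $x$ is $\xi(x)$. Three levels $l_A<l_0=\xi(x_0)<l_B$ are given, and
\begin{gather*}
A=\{\xi\leq l_A\},\qquad B=\{\xi\geq l_B\},\qquad D=\{l_A\leq\xi\leq l_B\},\\
D_0=\{l_0\leq\xi\leq l_B\},\qquad \Delta=\{(x,y)\in D_0^2:\xi(x)\leq\xi(y)\}.
\end{gather*}

Trajectories are written in bold. The entrance times in $A$, $B$ and $\{\xi\geq l\}$ are $\tau_A$, $\tau_B$ and $\tau_l$. We set $q(x)=\P_x(\tau_B<\tau_A)$, $p_l=\P_{x_0}(\tau_l<\tau_A)$ and $p=q(x_0)$, often omitting $\eps$. The letters $c$ and $C$ denote positive constants independent of $\eps$, which may change from line to line.

\section{Framework and results}\label{sec:frame}

\subsection{The Freidlin--Wentzell framework}

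The process solves
\[
\dd\pa X^\eps_t=b(\pa X^\eps_t)\,\dd t+\sqrt\eps\,\sigma(\pa X^\eps_t)\,\dd W_t,
\]
where $b$ and $\sigma$ are bounded and Lipschitz, and $a=\sigma\sigma^T$ is uniformly positive definite. On each interval $[0,T]$ it satisfies a large deviations principle (LDP) with the good rate function
\[
I(\pa x)=\frac12\int_0^T|\dot{\pa x}_t-b(\pa x_t)|^2_{a^{-1}(\pa x_t)}\,\dd t .
\]
The LDP still holds when the initial condition depends on $\eps$ and converges \cite[Theorems 5.6.7 and 5.6.12]{DZ}; see also \cite{FW}. An \emph{orbit} is a forward solution of $\dot{\pa x}=b(\pa x)$.

\begin{Def}
An \emph{arc} is a continuous path $\pa x:[0,T]\to D$, $T\geq0$, with $\pa x_0\in D_0$ and $\xi(\pa x_t)\leq\xi(\pa x_T)$ for all $t$. For $g$ continuous on $D_0$ and $(x,y)\in\Delta$, set
\[
I_g(\pa x)=I(\pa x)-\int_{\xi(\pa x_0)}^{\xi(\pa x_T)}g(\pa x_{\tau_l})\,\dd l,\qquad U_g(x,y)=\inf\{I_g(\pa x):\pa x\text{ is an arc from $x$ to $y$}\}.
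\]
For $x\in D_0$ and $\xi(x)\leq l\leq l_B$, set $U(x,l)=\inf_{\xi(y)=l}U_0(x,y)$ and $U(x,B)=U(x,l_B)$. Let $M(x,l)$ be the infimum of $I$ over the paths in $D$ that start at $x$, end at level $l_A$, and have maximal level exactly $l$.
\end{Def}

Thus $U_0(x,y)$ is the cost $U^{(l)}(x,y)$ of the introduction, with $l=\xi(y)$. Clearly $M(x,l)\geq U(x,l)$. Concatenating two arcs, or cutting an arc at a time $\tau_l$, produces arcs, and $I_g$ is additive under both operations.

\subsection{The splitting algorithm}\label{sec:algo}

The \emph{score} of a trajectory and its \emph{level-indexed process} are
\[
\zeta=\sup_{t\leq\tau_A\wedge\tau_B}\xi(\pa X^\eps_t),\qquad Y_l=\pa X^\eps_{\tau_l}\quad\text{for }\xi(\pa X_0^\eps)\leq l\leq\zeta .
\]
With the level as time parameter, $Y$ is a left-continuous Markov process, which is killed at $\zeta$ if $\zeta<l_B$. We consider AMS with one clone killed per iteration. By \cite[Section 3]{CDGR}, it is the following Fleming--Viot system. The $N$ clones start at $x_0$ and move as independent copies of $Y$. A killed clone restarts from the current position of one of the $N-1$ others, chosen uniformly and called its parent. The number of killings before level $l_B$ is $J^N$, and $p^{\eps,N}=(1-1/N)^{J^N}$.\medskip

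By the \emph{general setting} we mean that of \cite[Assumptions 1--3]{CDGR}: a continuous Feller process which reaches $A\cup B$ in finite time, enters the interiors of $A$ and of $\{\xi\geq l\}$ as soon as it touches these sets, and satisfies $\inf_{D_0}q>0$. In that setting $\zeta$ has no atom below $l_B$, two clones are never killed at the same level, and $J^N<\infty$ almost surely. Moreover the estimator is unbiased whenever the clones are initially i.i.d.\ on a level set \cite{BGGLR,CDGR}. By ellipticity, the general setting includes the diffusions considered below.

\subsection{Assumptions and basic consequences}

\begin{Ass}\label{ass:1}
The function $\xi$ is smooth, $D$ is compact and connected, and $\nabla\xi\neq0$ on $D$. No orbit stays in $D$ forever, and $U_*=U(x_0,B)>0$.
\end{Ass}

This is a version, for elliptic diffusions, of the assumptions of \cite{CMR}. The next assumption is additional, and is used only when $N$ is fixed or subexponential.

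\begin{Ass}\label{ass:2}
One has $b\cdot\nabla\xi<0$ on $D_0$.
\end{Ass}

Under Assumption~\ref{ass:2}, the function
\[
\lambda=\frac{-2\,b\cdot\nabla\xi}{|\sigma^T\nabla\xi|^2}
\]
is positive and Lipschitz near $D_0$. Expanding the square gives, for every vector $v$,
\begin{equation}\label{eq:square}
\tfrac12|v-b|_{a^{-1}}^2=\lambda\,v\cdot\nabla\xi+\tfrac12|v-b-\lambda a\nabla\xi|^2_{a^{-1}} .
\end{equation}
Along an arc, $\int\lambda(\pa x_{\tau_l})\,\dd l=\int\lambda(\pa x_t)\,\dd m_t$, where $m_t=\max_{s\leq t}\xi(\pa x_s)$. Hence \eqref{eq:square} implies
\begin{equation}\label{eq:pos}
I_\lambda(\pa x)\geq0\quad\text{for every arc }\pa x .
\end{equation}

We now define the running cost. Fix $N\geq2$ and $\theta\in(0,1]$. For $1\leq k\leq N$, let $\Omega_k$ be the set of $n\in\{1,2,\dots\}^k$ with $n_1+\dots+n_k=N$. For $\lambda_1,\dots,\lambda_k>0$, define a matrix $G$ indexed by $\Omega_k$ by
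\begin{equation}\label{eq:G}
Gf(n)=\sum_{i=1}^k\lambda_in_i\bigg[\frac{\theta}{N-1}\sum_{j=1}^k(n_j-\one_{i=j})\,f(n-\mathsf e_i+\mathsf e_j)-f(n)\bigg],
\end{equation}
where $(\mathsf e_i)$ is the canonical basis and $f=0$ outside $\Omega_k$. This matrix is irreducible and its off-diagonal entries are non-negative.

\begin{Def}
We write $-\Lambda(\lambda_1,\dots,\lambda_k)=-\Lambda_{N,\theta}(\lambda_1,\dots,\lambda_k)$ for the Perron--Frobenius eigenvalue of $G$.
\end{Def}

Consider the Moran model with $N$ individuals and $k$ colours, in which an individual of colour $i$ is killed at rate $\lambda_i$ and then takes the colour of another individual chosen uniformly. Let $J_t$ be the number of killings up to time $t$.

\begin{Lem}\label{lem:moran}
The function $\Lambda$ is continuous and symmetric, and $\Lambda\geq N(1-\theta)\min_i\lambda_i$. For $k=1$ it equals $N(1-\theta)\lambda_1$, and for $k=N$ it equals $\sum_i\lambda_i$. Uniformly in $t\geq0$, $n\in\Omega_k$ and the rates in a compact subset of $(0,\infty)$,
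\[
C^{-1}\e^{-\Lambda t}\leq\E_n\big[\theta^{J_t};\text{ all $k$ colours are present at time }t\big]\leq C\e^{-\Lambda t}.
\]
\end{Lem}

\begin{proof}
A lost colour never returns, so the expectation is $\e^{tG}\one(n)$ by the backward equation. The Perron--Frobenius eigenvalue is simple, so it depends continuously on the rates, and so does its normalised positive eigenvector. Comparing $\one$ with this eigenvector gives the two bounds. The lower bound on $\Lambda$ follows from $G\one\leq-N(1-\theta)\min_i\lambda_i$. For $k=1$ and $k=N$ the matrix has size one.
\end{proof}

\begin{Def}\label{def:tree}
An \emph{$N$-tree} $\calT$ is a finite rooted tree whose edges $e$ carry arcs $\pa x^e$ with the following properties.
\begin{enumerate}[i)]
\item The arc $\pa x^e$ starts at $x_0$ if $e$ leaves the root, and at the end point of the parent edge otherwise.
\item Its initial and final levels satisfy $s_e<t_e$. The edge is \emph{alive} at the levels $l\in(s_e,t_e]$.
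\item At every $l\in(l_0,l_B]$, at least one and at most $N$ edges are alive.
\end{enumerate}
The position $y^e_l$ is $\pa x^e_{\tau_l}$ if $s_e<l<t_e$, and the end point of $\pa x^e$ if $l=t_e$. We set
\[
\calS(\calT)=\sum_eI_\lambda(\pa x^e)+\int_{l_0}^{l_B}\Lambda_{N,\theta}\big(\lambda(y_l^e):e\text{ alive at }l\big)\,\dd l,\qquad S_N(\theta)=\inf_\calT\calS(\calT).
\]
\end{Def}

Branches are allowed to stop below $l_B$.

\subsection{Main results}

\begin{The}[Fixed number of clones]\label{th:fixed}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $N\geq2$. For every $\theta\in(0,1]$,
\begin{equation}\label{eq:main}
\lim_{\eps\to0}\eps\log\E\big[\theta^{J^N}\big]=-S_N(\theta).
\end{equation}
In particular $\eps\log\E[(p^{\eps,N})^r]\to-S_N((1-1/N)^r)$ for every $r>0$, and
\[
\calE_N:=\lim_{\eps\to0}\calE^\eps_N=2U_*-S_N\big((1-1/N)^2\big)>0 .
\]
The limit is the same if the factor $N$ in \eqref{eq:eff} is replaced by the mean cost $\E[J^N]$.
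\end{The}

The next result is non-asymptotic. Let $J^{(2)}$ be the number of iterations of the algorithm with two clones, and set
\[
P_k=\P\big(J^{(2)}=k\big),\qquad R_N=\frac1{p^2}\sum_{k\geq1}\frac{P_k}{(N+1)^k}.
\]

\begin{The}[Reduction to two clones]\label{th:dual}
In the general setting, for every $N\geq2$,
\begin{equation}\label{eq:dual}
\E\bigg[\Big(\frac{N-1}{N+1}\Big)^{J^N}\bigg]=\E\bigg[\Big(\frac1{N+1}\Big)^{J^{(2)}}\bigg]=p^2(1+R_N).
\end{equation}
Consequently,
\begin{equation}\label{eq:sandwich}
p^{1/(N-1)}(1+R_N)\leq1+V_N^\eps\leq1+R_N .
\end{equation}
\end{The}

For $k\geq1$, define $\loss_k=2U_*-w_k$, where
\begin{equation}\label{eq:wk}
w_k=\inf\bigg\{\sum_{j=1}^k\big[U_0(x_{j-1},x_j)+M(x_{j-1},\xi(x_j))\big]+2U(x_k,B)\bigg\},
\end{equation}
and the infimum runs over $x_1,\dots,x_k\in D_0$ with non-decreasing levels. Set $w_\infty=\inf_kw_k$ and $\loss_\infty=\sup_k\loss_k$.

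\begin{The}[Growing number of clones]\label{th:growing}
Let Assumption~\ref{ass:1} hold.
\begin{enumerate}[i)]
\item One has $\loss_1=\sup_l\loss(l)\geq0$. If $\eps\log N_\eps\to\alpha\in(0,\infty]$, then \eqref{eq:intro2} holds, its right hand side being read as $\loss_1$ for $\alpha=\infty$.
\item For every fixed $N\geq2$, $\liminf_{\eps\to0}\calE_N^\eps\geq\loss_\infty-U_*/(N-1)$.
\item Suppose that Assumption~\ref{ass:2} also holds. Then $M(x,l)=U(x,l)$, formula \eqref{eq:intro2} holds with $\alpha=0$ whenever $N_\eps\to\infty$ and $\eps\log N_\eps\to0$, and
\[
|\calE_N-\loss_\infty|\leq 2U_*/N\qquad\text{for all }N\geq2 .
\]
\end{enumerate}
\end{The}

\section{Interpretation and insights}\label{sec:insight}

\subsection{The variational formula}

The following picture explains the formula and is not used in the proofs. A clone at $x$ is killed at a rate close to $\lambda(x)/\eps$ per unit level. A fixed population is therefore renewed over level intervals of length $O(\eps)$, and it gathers into clusters of vanishing diameter. These clusters are the branches of the tree. To move a cluster it suffices to move its ancestral line, at the cost $I_\lambda$. Meanwhile the cluster sizes evolve quickly as a Moran model. The eigenvalue $\Lambda$ is the price of keeping all clusters occupied when each killing has weight $\theta$. A side branch in a region where $\lambda$ is small can shelter clones, which lowers the number of iterations and inflates the estimator.\medskip

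For $N=2$, Lemma~\ref{lem:moran} makes the cost explicit:
\begin{equation}\label{eq:N2}
\calS(\calT)=\sum_eI(\pa x^e)+(1-2\theta)\,X(\calT),\qquad X(\calT)=\int_{\{l:\text{ a single edge $e$ is alive}\}}\lambda(y^e_l)\,\dd l .
\end{equation}
For any $N$, a tree reduced to one arc $\pa x$ from $x_0$ to $B$ gives
\begin{equation}\label{eq:one}
\calE_N\geq2U_*-I(\pa x)-\Big(1-\frac1N\Big)\int_{l_0}^{l_B}\lambda(\pa x_{\tau_l})\,\dd l .
\end{equation}

\begin{Cor}\label{cor:sub}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, if $\int_{l_0}^{l_B}\min_{\{\xi=l\}}\lambda\,\dd l=U_*$, then $\calE_N=U_*/N$.
\end{Cor}

\begin{proof}
Apply \eqref{eq:one} to an arc with $I(\pa x)=U_*$, and use \eqref{eq:pos}, to get $\calE_N\geq U_*/N$. Conversely, for $\theta=(1-1/N)^2$, Lemma~\ref{lem:moran} and \eqref{eq:pos} give $\calS(\calT)\geq(2-1/N)U_*$ for every tree.
\end{proof}

This agrees with the exact value $V_N^\eps=p^{-1/N}-1$ of the idealised algorithm \cite{GHM}.

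\subsection{The order of the limits}

The loss in \eqref{eq:CMR} depends on the positions of the level sets of $\xi$. Through $\lambda$, the exponent $\calE_N$ also depends on their normal directions. Small oscillations of the level sets can thus change the second quantity and barely affect the first.\medskip

Take $E=\R\times(\R/2\pi\mathbb Z)$ with coordinates $(z,\omega)$, and
\[
b=(-\tfrac12,0),\quad\sigma=\mathrm{Id},\quad x_0=(0,0),\quad A=\{z\leq-1\},\quad B=\{z\geq1\}.
\]
Since $\frac12(\dot z+\frac12)^2\geq\dot z$, the action of a path is at least its increment in $z$. Equality holds for $\pa x^*_t=(t/2,0)$, $t\in[0,2]$, so $U_*=1$.

\begin{Pro}\label{pro:ex}
Let $0<\eta<1/4$.
\begin{enumerate}[i)]
\item For this diffusion and these sets, there is an importance function satisfying Assumptions~\ref{ass:1} and~\ref{ass:2} such that $\sup_l\loss(l)\leq\eta$, and $\calE_N\geq1-\eta$ for every $N\geq2$.
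\item There is a family of diffusions $(\widetilde{\pa X}^\eps)$ with the same rate function which, together with $\xi=z$, satisfies all the assumptions of \cite{CMR}, and for which $\calE^\eps_N$ has no limit as $\eps\to0$, for any $N\geq2$.
\end{enumerate}
\end{Pro}

\begin{proof}
i) Choose $\chi\in C_c^\infty((0,1))$ with $\int_0^1(1+\chi^2)^{-1}\dd z\leq\eta$. For integers $n>\|\chi'\|_\infty$, set
\[
\xi_n(z,\omega)=z+\chi(z)\sin(n\omega)/n,\qquad\rho_n=\|\chi\|_\infty/n .
\]
Then $\partial_z\xi_n>0$, so both assumptions hold, with the same $A$ and $B$. Along $\pa x^*$ we have $\xi_n=z$ and $\lambda=(1+\chi^2)^{-1}$. Hence \eqref{eq:one} gives $\calE_N\geq1-\eta$.

On $\{\xi_n=l\}$ we have $|z-l|\leq\rho_n$. On this set $U_0(x_0,\cdot)+2U(\cdot,B)\geq z+2(1-z)\geq2-l-\rho_n$, and also $U(x_0,l)\geq l-\rho_n$. Thus $\loss(l)\leq2\rho_n$, which is at most $\eta$ for $n$ large.\medskip

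ii) The diffeomorphism $\phi_n(z,\omega)=(\xi_n(z,\omega),\omega)$ fixes $x_0$, $A$ and $B$, and moves points by at most $\rho_n$. The algorithm for $(\phi_n(\pa X^\eps),z)$ is the image of the algorithm for $(\pa X^\eps,\xi_n)$. By i), we can choose $\eps_n$ strictly decreasing to $0$ such that the latter satisfies $\calE^{\eps_n}_N\geq1-2\eta$ for $2\leq N\leq n$. Let $\widetilde{\pa X}^\eps=\phi_n(\pa X^\eps)$ if $\eps=\eps_n$, and $\widetilde{\pa X}^\eps=\pa X^\eps$ otherwise.

As $\rho_n\to0$, this family satisfies the same locally uniform LDP as $\pa X^\eps$, which is Assumption~1 of \cite{CMR}. Their Assumptions~2 and~3 involve only $I$, $A$ and $z$: they ask that paths can be pushed off $\partial A$, and pushed upwards, at small cost, which is clear here. Their Assumption~4 is a superexponential tail bound on the entrance time in $A$. This time is unchanged, and is a passage time of a Brownian motion with drift $-1/2$. Each $\widetilde{\pa X}^\eps$ also belongs to the general setting.

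Along $(\eps_n)$, the lower limit of $\calE_N^\eps$ is at least $1-2\eta>1/2$. Along the other values of $\eps$, the limit is $1/N\leq1/2$ by Corollary~\ref{cor:sub}.
\end{proof}

\subsection{Scope of the results}

Proposition~\ref{pro:ex} shows that some assumption beyond those of \cite{CMR} is necessary at fixed $N$. It does not show that Assumption~\ref{ass:2} is necessary. When $b\cdot\nabla\xi$ changes sign, we obtain the exact exponent only for exponentially large $N$. At fixed $N$ we then have the bounds \eqref{eq:sandwich} and Theorem~\ref{th:growing}~ii), and the exact exponent remains open. We do not treat the fixed levels algorithm, nor variants that kill several clones per iteration.

\subsection{Comparison to previous work}

The closest work is \cite{CMR}, from which we take the problem, the efficiency criterion and a form of Varadhan's lemma. Section~5.8 of that paper sketches a link between $\sup_l\loss(l)$ and the event that two clones succeed within one iteration. Theorem~\ref{th:dual} explains this link: that event gives the first terms of an exact expansion in powers of $1/(N+1)$.\medskip

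At fixed $N$, the law of $J^N$ is Poisson in the idealised case, which includes dimension one and the choice of the committor as importance function \cite{GHM,BLR}. Cai and Dupuis \cite{CD} carried out a large deviations analysis of a splitting method with a fixed number of particles in dimension one, through occupation measures. Dean and Dupuis \cite{DD} treated several dimensions for non-interacting clones. The condition of Corollary~\ref{cor:sub} is a subsolution condition of their type, up to a reparametrisation of $\xi$. The growth rate of the second moment of a particle filter, at fixed $N$ and in long time, is studied by spectral methods in \cite{WL}. The sensitivity of AMS to $\xi$ at low temperature is documented numerically in \cite{RS}.\medskip

The level-indexed process goes back to \cite{DV}, and its use for AMS to \cite{CDGR}. The series $R_N$ is an analogue of the coalescent expansions for discrete time particle models \cite{DPR,CDG}, and \eqref{eq:dual} is in the spirit of the dualities between large and small systems of Moran type \cite{GKRV}. We are not aware of an earlier statement of \eqref{eq:dual}, nor of an earlier formula for the exponent at fixed $N$ in several dimensions outside the idealised case.

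\section{Large deviations estimates and proofs of the main results}\label{sec:proofs}

Assumption~\ref{ass:1} is in force except in Section~\ref{sec:dual}. Sections~\ref{sec:rate} to~\ref{sec:end} also use Assumption~\ref{ass:2}. Let $\nu=\nabla\xi/|\nabla\xi|^2$. The flow $\Phi$ of $\nu$ raises $\xi$ at unit speed, and identifies a neighbourhood of $D$ with the product of $\{\xi=l_0\}$ and an interval of levels.

\subsection{Continuity of the costs}

We say that paths converge if their durations converge and if, extended by their final values, they converge uniformly. A limit of arcs is an arc.

\begin{Lem}\label{lem:cont}
Let $g$ be continuous on $D_0$.
\begin{enumerate}[i)]
\item There are $c,T_0>0$ such that every path in $D$ of duration $T$ has $I\geq c(T-T_0)$, and
\[
\limsup_{\eps\to0}\eps\log\sup_{x\in D}\P_x(\tau_A\wedge\tau_B\geq T)\leq-c(T-T_0).
\]
\item The map $\pa x\mapsto\int g(\pa x_{\tau_l})\,\dd l$ is continuous on arcs.
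\item The functions $U_g$ and $M$ are finite and continuous on their compact domains, and the infima defining them are attained.
\item If $\xi(x)<\xi(y)$, the infimum $U_g(x,y)$ is unchanged when restricted to arcs that avoid $A$ and reach level $\xi(y)$ only at their final time. The infimum $M(x,l)$ is unchanged when restricted to paths that meet $A$ only at their final time.
\end{enumerate}
\end{Lem}

\begin{proof}
i) By compactness, there is $T_0$ such that no orbit stays in $D$ during $[0,T_0]$. The paths that do stay in $D$ form a closed set, on which $I$ therefore has a positive minimum $cT_0$. The claims follow from the additivity of $I$, and from the LDP and the Markov property.\medskip

ii) Let $\pa x^n\to\pa x$. The increasing map $l\mapsto\tau_l(\pa x)$ is continuous outside a countable set. At a continuity point strictly between the initial and final levels, $\tau_l(\pa x^n)\to\tau_l(\pa x)$. Dominated convergence applies.\medskip

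iii) and iv) Finiteness follows from ellipticity and connectedness. By i), paths in $D$ with bounded action have bounded durations, so they have convergent subsequences. With ii) and the lower semi-continuity of $I$, this shows that the infima are attained and are lower semi-continuous.

Now let $\pa x$ be an optimal arc from $x$ to $y$, and let $(x',y')\in\Delta$ be close to $(x,y)$. For small $\rho>0$, let $\Psi$ be the map which, in product coordinates, sends the levels $[l_A,\xi(y)]$ affinely onto $[l_A+\rho,\xi(y')-\rho]$. Join $x'$ to $\Psi(x)$, follow $\Psi\circ\pa x$, and join $\Psi(y)$ to $y'$. For the two junctions use short unit speed paths along which $\xi$ is strictly monotone or constant. The result is an arc from $x'$ to $y'$. As $(x',y',\rho)\to(x,y,0)$, the map $\Psi$ tends to the identity in $C^1$, so this arc converges to $\pa x$ and its action converges to $I(\pa x)$. By ii), $U_g$ is upper semi-continuous. Taking $(x',y')=(x,y)$ gives iv) for $U_g$.

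For $M(x',l')$, deform an optimal path for $M(x,l)$ in the same way, onto the levels $[l_A+\rho,l'-\rho]$. Join $x'$ to its starting point, insert at a highest point a short excursion to level $l'$ and back, and append a short descent to level $l_A$. The same conclusions follow.
\end{proof}

\subsection{Small noise asymptotics of the level-indexed process}

Let $g^\eps$ be continuous functions converging uniformly on $D_0$ to $g$, and set
\[
Q^\eps_l(x,\cdot)=\E_x\bigg[\exp\Big(\frac1\eps\int_{\xi(x)}^lg^\eps(Y_s)\,\dd s\Big);\ \zeta\geq l,\ Y_l\in\cdot\,\bigg].
\]

\begin{Lem}\label{lem:ld}
Let $\gamma>0$.
\begin{enumerate}[i)]
\item There is $\delta>0$ such that, for all small $\eps$ and all $(x,y)\in\Delta$,
\begin{align*}
Q^\eps_{\xi(y)}(x,\calO_\delta(y))&\leq\e^{-(U_g(x,y)-\gamma)/\eps},\\
\P_x(|\zeta-\xi(y)|<\delta,\ \zeta<l_B)&\leq\e^{-(M(x,\xi(y))-\gamma)/\eps}.
\end{align*}
\item Let $(x,y)\in\Delta$ with $\xi(x)<\xi(y)$, and let $\delta'>0$. There is $\delta>0$ such that, for all small $\eps$, all $x'\in D_0\cap\calO_\delta(x)$ and all $l\leq l_B$ with $|l-\xi(y)|<\delta$,
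\begin{align*}
Q_l^\eps(x',\calO_{\delta'}(y))&\geq\e^{-(U_g(x,y)+\gamma)/\eps},\\
\P_{x'}(|\zeta-\xi(y)|<\delta')&\geq\e^{-(M(x,\xi(y))+\gamma)/\eps}\qquad\text{if }\xi(y)+\delta'<l_B .
\end{align*}
\end{enumerate}
\end{Lem}

\begin{proof}
i) We use the following form of Varadhan's lemma \cite[Section 5.4]{CMR}. If $(Z_n)$ satisfies an LDP at speed $1/\eps_n$ with good rate function $I$, and if the $F_n$ are measurable with values in $[-C,+\infty]$, then
\[
\limsup_n\eps_n\log\E\big[\e^{-F_n(Z_n)/\eps_n}\big]\leq-\inf(I+F_-),\qquad F_-(z)=\liminf_{n\to\infty,\,z'\to z}F_n(z').
\]
By compactness of $\Delta$ and continuity of $U_g$, it suffices to show that
\[
\limsup_n\eps_n\log Q^{\eps_n}_{l_n}(x_n,\calO_{\delta_n}(y_n))\leq-U_g(x,y)
\]
whenever $\eps_n,\delta_n\to0$, $(x_n,y_n)\to(x,y)$ in $\Delta$ and $l_n=\xi(y_n)$. By Lemma~\ref{lem:cont}~i), the event $\{\tau_{l_n}>T\}$ may be discarded for $T$ large. On $C([0,T],E)$, let $F_n(\pa x)=-\int_{\xi(x_n)}^{l_n}g^{\eps_n}(\pa x_{\tau_s})\,\dd s$ if
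\[
\pa x_0=x_n,\qquad\tau_{l_n}\leq T,\qquad\tau_{l_n}<\tau_A,\qquad\pa x_{\tau_{l_n}}\in\calO_{\delta_n}(y_n),
\]
and let $F_n=+\infty$ otherwise. Suppose that $F_-(\pa x)<\infty$, and take a sequence of paths realising this lower limit. Along a subsequence their times $\tau_{l_n}$ converge to some $t$, and $\pa x|_{[0,t]}$ is an arc from $x$ to $y$. By Lemma~\ref{lem:cont}~ii), $I(\pa x)+F_-(\pa x)\geq I_g(\pa x|_{[0,t]})\geq U_g(x,y)$. This proves the first bound.

For the second, take $F_n=0$ on $\{\pa x_0=x_n,\ \tau_A\leq T\wedge\tau_B,\ |\zeta-l_n|<\delta_n\}$ and $F_n=+\infty$ elsewhere. A path with $F_-<\infty$ then has an initial segment that is admissible for $M(x,\xi(y))$.\medskip

ii) Take an arc as in Lemma~\ref{lem:cont}~iv) with $I_g\leq U_g(x,y)+\gamma/4$. Extend it along $\Phi$ slightly above level $\xi(y)$, at a cost of at most $\gamma/4$. If $l$ is close to $\xi(y)$, every path starting in $D_0$ and staying in a thin tube around the extension reaches level $l$ before $A$, at a point of $\calO_{\delta'}(y)$. By Lemma~\ref{lem:cont}~ii), its integral of $g^\eps$ is within $\gamma/4$ of the integral of $g$ along the arc. The LDP lower bound for the tube, which is locally uniform in the starting point, gives the first estimate. For the second, use a tube around a path as in Lemma~\ref{lem:cont}~iv), extended slightly into the interior of $A$.
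\end{proof}

With $g^\eps=0$ and a finite covering of $\{\xi=l_B\}$, the lemma gives $q\leq\e^{-(U(\cdot,B)-o(1))/\eps}$ uniformly on $D_0$. It also gives the matching local lower bound at points below $l_B$. In particular $\eps\log p\to-U_*$.

\subsection{The killing rate}\label{sec:rate}

The next lemma provides the information that the LDP does not contain.

\begin{Lem}\label{lem:rate}
For each $\eps$ there is a continuous function $\kappa^\eps\geq0$ on $D_0$ such that
\begin{equation}\label{eq:hazard}
\P_x(\zeta<\xi(x)+h)=h\,\kappa^\eps(x)+o(h)\qquad\text{as }h\downarrow0,
\end{equation}
uniformly over $x\in D_0$ with $\xi(x)+h\leq l_B$. Moreover $\eps\kappa^\eps\to\lambda$ uniformly on $D_0$.
\end{Lem}

\begin{proof}
Let $L=b\cdot\nabla+\frac\eps2a:\nabla^2$. For $l\in[l_0,l_B]$, the function $u_l(x)=\P_x(\tau_A<\tau_l)$ solves $Lu_l=0$ in $\{l_A<\xi<l\}$, with value $1$ at level $l_A$ and $0$ at level $l$. Rescale the levels affinely, so that all these problems are posed on the same smooth domain. For fixed $\eps$, the Schauder theory \cite[Theorems 6.6 and 6.14]{GT} bounds their solutions in $C^{2,1/2}$ up to the boundary, uniformly in $l$. By compactness and uniqueness, $(l,x)\mapsto\nabla u_l(x)$ is continuous. Since $u_{\xi(x)+h}(\Phi_hx)=0$, we obtain \eqref{eq:hazard} with
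\[
\kappa^\eps(x)=-\nu(x)\cdot\nabla u_l(x)\big|_{l=\xi(x)} .
\]

Let $\eta>0$ be small. Choose smooth positive functions $\mu_\pm$ with $\eta\leq\pm(\mu_\pm-\lambda)\leq2\eta$ near $D_0$, and set $\varphi_\pm=\mu_\pm\,(l-\xi)$. In the layer $\{l-r\leq\xi\leq l\}$,
\[
\eps\,\e^{\varphi_\pm/\eps}L\,\e^{-\varphi_\pm/\eps}=\tfrac12\mu_\pm(\mu_\pm-\lambda)|\sigma^T\nabla\xi|^2+O(r+\eps),
\]
uniformly in $l$. Fix $r$ small. For $\eps$ small, the functions $v_\pm=1-\e^{-\varphi_\pm/\eps}$ then satisfy $Lv_+\leq0\leq Lv_-$ in the layer.

At level $l$, the functions $v_\pm$ and $u_l$ vanish. At level $l-r$, all three tend to $1$, uniformly in the point and in $l$. For $u_l$ this holds because an orbit started at level $l-r$ never rises above that level, by Assumption~\ref{ass:2} and the smallness of $r$, and so enters the interior of $A$ before time $T_0$. The maximum principle gives
\[
(1-o(1))\,v_-\leq u_l\leq(1+o(1))\,v_+
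\]
in the layer. Differentiating at level $l$ yields $(1-o(1))\mu_-\leq\eps\kappa^\eps\leq(1+o(1))\mu_+$, and $\eta$ is arbitrary.
\end{proof}

Set $H_l=\one_{\zeta\geq l}\exp(\int_{\xi(x)}^l\kappa^\eps(Y_s)\,\dd s)$. Since the diffusion exceeds its initial level immediately, $Y_{\xi(x)+h}\to x$ almost surely as $h\downarrow0$. With \eqref{eq:hazard}, this shows that $\E_x[H_{\xi(x)+h}]-1$ is $o(h)$ for each $x$, and $O(h)$ uniformly. By the Markov property and dominated convergence, $l\mapsto\E_x[H_l]$ is Lipschitz with zero right derivative. Hence it equals $1$, and $H$ is a martingale.

Let $\Pt_x=H_{l_B}\,\P_x$. Under $\Pt$, the process $Y$ is Markov and is never killed. Its transition kernels are the $Q_l^\eps$ with $g^\eps=\eps\kappa^\eps$, so that \emph{Lemma~\ref{lem:ld} applies to them with $g=\lambda$}. Killing this process at rate $\kappa^\eps(Y_l)$ gives back the law of $Y$ under $\P$. The algorithm can thus be described as follows: the clones move independently according to $\Pt$, and each is killed at rate $\kappa^\eps$ evaluated at its position.

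\begin{Lem}\label{lem:small}
For every $\eta>0$ there are $c_\eta,h_\eta>0$ with the following properties.
\begin{enumerate}[i)]
\item If $(x,y)\in\Delta$, $\xi(y)-\xi(x)\leq h_\eta$ and $|x-y|\geq\eta$, then $U_\lambda(x,y)\geq3c_\eta$.
\item For all small $\eps$ and all $x\in D_0$,
\[
\Pt_x\big(|Y_l-x|>2\eta\text{ for some }l\leq(\xi(x)+h_\eta)\wedge l_B\big)\leq\e^{-c_\eta/\eps}.
\]
\end{enumerate}
\end{Lem}

\begin{proof}
If $\xi(x)=\xi(y)$ and $x\neq y$, then $U_\lambda(x,y)=U_0(x,y)>0$. Indeed the infimum is attained, and an orbit started in $D_0$ never returns to its initial level. Continuity and compactness give i).

By Lemma~\ref{lem:ld}~i) and a finite covering, $\Pt_x(|Y_l-x|\geq\eta)\leq\beta:=C\e^{-2c_\eta/\eps}$ for all $x$ and all $l\leq\xi(x)+h_\eta$. Consider a finite set of such levels, and apply the Markov property at the first of them where $|Y_l-x|>2\eta$. With probability at least $1-\beta$, the process is then still at distance more than $\eta$ from $x$ at the last of these levels. So the probability that such a first level exists is at most $\beta/(1-\beta)$. Left-continuity of $Y$ gives ii).
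\end{proof}

\subsection{Freezing the killing rates}

Until the end of Section~\ref{sec:end}, $N$ and $\theta$ are fixed and $J=J^N$. Let $\pi=\{l_0=u_0<\dots<u_m=l_B\}$ be a partition, with mesh $|\pi|$. The intervals $(u_j,u_{j+1}]$ are called \emph{blocks}. Within a block, a \emph{family} consists of one clone present at the start of the block and all its descendants.

The \emph{frozen system}, with law $\P^\pi$, differs from the algorithm only by its killing rates. In each block, a clone is killed at rate $\lambda(z)/\eps$, where $z$ is the position of its ancestor at the start of the block. Given the configuration at the start of a block, this system has two useful properties.
\begin{itemize}
\item The genealogy in the block is that of a Moran model with constant rates, run at speed $1/\eps$.
\item Given this genealogy, the positions form a Markov process indexed by the genealogical forest, with the transitions of $\Pt$.
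\end{itemize}

\begin{Lem}\label{lem:freeze}
Let $Z$ be the density of the law of the algorithm with respect to $\P^\pi$. For every $s\in\R$,
\[
\limsup_{|\pi|\to0}\ \limsup_{\eps\to0}\ \eps\log\E^\pi[Z^s]\leq0 .
\]
\end{Lem}

\begin{proof}
Let $\lambda^n_l/\eps$ be the frozen rate of clone $n$, and let $\varrho^n_l=\eps\kappa^\eps(Y_l^n)/\lambda_l^n$. These processes are predictable, and $\varrho$ takes values in a fixed compact subset of $(0,\infty)$ for small $\eps$. For $t\in\R$, set
\[
Z_{(t)}=\prod_{\text{killings }(n,l)}(\varrho_l^n)^t\ \exp\bigg(-\frac1\eps\sum_n\int_{l_0}^{l_B}\lambda_l^n\big((\varrho^n_l)^t-1\big)\,\dd l\bigg).
\]
This is the density obtained by multiplying the killing rates by $\varrho^t$. Hence $\E^\pi[Z_{(t)}]=1$ and $Z=Z_{(1)}$. The products over killings cancel in $Z^{2s}/Z_{(2s)}$, so the Cauchy--Schwarz inequality gives
\[
\E^\pi[Z^s]^2\leq\E^\pi\big[Z^{2s}/Z_{(2s)}\big]\leq\E^\pi\exp\bigg(\frac{C_s}\eps\sum_n\int_{l_0}^{l_B}|\varrho_l^n-1|\,\dd l\bigg).
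\]

Fix $\eta>0$ and suppose $|\pi|\leq h_\eta$. Call a block bad if, at some level in it, some clone is farther than $2\eta$ from the position of its ancestor at the start of the block. The number of maximal ancestral lines in a block is $N$ plus the number of killings, and its conditional mean given the past is at most $C/\eps$. Given the genealogy, each line follows $\Pt$. By Lemma~\ref{lem:small}~ii), the block is bad with conditional probability at most $C\eps^{-1}\e^{-c_\eta/\eps}$.

In a block that is not bad, $|\varrho-1|\leq C\eta$ for small $\eps$, by Lemma~\ref{lem:rate}. Conditioning block by block, with $h_j=u_{j+1}-u_j$, we get
\[
\E^\pi[Z^s]^2\leq\prod_{j<m}\Big(\e^{C'_s\eta h_j/\eps}+C\eps^{-1}\e^{(C_s'h_j-c_\eta)/\eps}\Big),
\]
where $C_s'$ depends neither on $\pi$ nor on $\eta$. If $C_s'|\pi|<c_\eta$, the exponential rate of the right hand side is $C_s'\eta(l_B-l_0)$. Since $\eta$ is arbitrary, the lemma follows.
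\end{proof}

We freeze the cost of a tree in the same way. For $l\in(u_j,u_{j+1}]$ and $e$ alive at $l$, replace $y_l^e$ in the argument of $\Lambda$ by the position at level $u_j$ of the ancestral line of $e$, which is $x_0$ if $j=0$. Leave the terms $I_\lambda$ unchanged, and call the result $\calS^\pi(\calT)$.

\begin{Lem}\label{lem:freezetree}
As $|\pi|\to0$, $\calS^\pi(\calT)\to\calS(\calT)$ for every $N$-tree of finite cost, and $\inf\calS^\pi\to S_N(\theta)$.
\end{Lem}

\begin{proof}
Cut the edges at the times $\tau_{u_j}$, which changes neither cost. Put $\mathcal A=\sum_eI_\lambda(\pa x^e)$, and let $|\pi|\leq h_\eta$. Suppose that in some block a position $y^e_l$ is at distance at least $\eta$ from its replacement. By Lemma~\ref{lem:small}~i) and \eqref{eq:pos}, the edges of that block contribute at least $3c_\eta$ to $\mathcal A$. There are thus at most $\mathcal A/(3c_\eta)$ such blocks. Since $\Lambda$ is bounded and uniformly continuous on the relevant range,
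\[
|\calS^\pi(\calT)-\calS(\calT)|\leq\varpi(\eta)+C|\pi|\,\mathcal A/c_\eta,
\]
where $\varpi(\eta)\to0$ as $\eta\to0$, independently of $\calT$. As $\mathcal A\leq\min(\calS(\calT),\calS^\pi(\calT))$, both claims follow.
\end{proof}

\subsection{Large deviations estimates for the frozen system}

In a block $(u,v]$, we write $J_{u,v}$ for the number of killings, and $\E^\pi_{z}$ for the expectation given the configuration $z=(z_1,\dots,z_N)$ at level $u$.

\begin{Lem}\label{lem:upper}
For every partition $\pi$, $\limsup_{\eps\to0}\eps\log\E^\pi[\theta^J]\leq-\inf\calS^\pi$.
\end{Lem}

\begin{proof}
\textbf{Skeletons.} The \emph{skeleton} of a block $(u,v]$ is the union of the following ancestral lines, restricted to the block: those of the $N$ clones present at level $v$, and that of the last member of each family that dies out. It is a forest with $N$ labelled roots, $N$ labelled leaves at level $v$, and fewer than $N$ other leaves. Its vertices are its roots, branch points and leaves, and each has a position in $D_0$. It has at most $3N$ edges, and almost surely each spans a non-trivial interval of levels. By construction,
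\begin{equation}\label{eq:P}
\text{every family present at a given level contains a line of the skeleton at that level.}
\end{equation}
For a skeleton $F$ whose edges $e$ go from $x_e$ to $y_e$, define $\mathcal C(F)=\mathcal C_1(F)+\mathcal C_2(F)$ by
\[
\mathcal C_1(F)=\sum_eU_\lambda(x_e,y_e),\qquad\mathcal C_2(F)=\int_u^v\Lambda\big(\lambda(\text{root of }e):e\text{ alive at }l\big)\,\dd l .
\]
Let $F_1,\dots,F_m$ be the skeletons of one realisation of the system. Glue them together and put an optimal arc on each edge. Edges alive at the same level correspond to distinct clones, so the result is an $N$-tree. Therefore
\begin{equation}\label{eq:glue}
\mathcal C(F_1)+\dots+\mathcal C(F_m)\geq\inf\calS^\pi .
\end{equation}

\textbf{One block.} Partition $D_0$ into finitely many Borel cells of diameter less than $\delta$. Write $F'\sim F$ if there is a label-preserving isomorphism between these forests under which corresponding vertices lie in the same cell. There are finitely many equivalence classes. We claim that for every $\gamma>0$, if $\delta$ and then $\eps$ are small enough,
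\begin{equation}\label{eq:block}
\E_z^\pi\big[\theta^{J_{u,v}};\ \text{skeleton}\sim F\big]\leq\e^{-(\mathcal C(F)-\gamma)/\eps}\qquad\text{for all $z$ and $F$.}
\end{equation}
We may assume that each $z_i$ lies in the cell of the $i$-th root of $F$. Below, $o_\delta(1)$ tends to $0$ with $\delta$, uniformly in $z$ and $F$.

First condition on the genealogy, which determines the shape of the skeleton and the levels of its vertices. Reveal the positions of the vertices starting from the roots. Suppose that the edge corresponding to $e$ starts at a point $x'$ in the cell of $x_e$ and has final level $t'$. It can end in the cell of $y_e$ only if that cell contains a point $y'$ of level $t'$. By Lemma~\ref{lem:ld}~i) and the uniform continuity of $U_\lambda$, it then does so with probability at most
\[
Q^\eps_{t'}(x',\calO_\delta(y'))\leq\e^{-(U_\lambda(x_e,y_e)-o_\delta(1))/\eps}.
\]
The conditional probability of $\{\text{skeleton}\sim F\}$ is thus at most $\e^{-(\mathcal C_1(F)-o_\delta(1))/\eps}$. It vanishes outside the event $\Gamma$ that the skeleton has the shape of $F$, with vertex levels within $C\delta$ of those of $F$.

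It remains to bound $\E^\pi_z[\theta^{J_{u,v}};\Gamma]$. Remove from the block the levels at distance less than $2C\delta$ from a vertex level of $F$. At most $3N$ intervals remain. Let $[s,t]$ be one of them, and let $i_1,\dots,i_k$ be the labels, possibly repeated, of the roots of the $k$ edges of $F$ alive on it. On $\Gamma$, the skeleton consists on $[s,t]$ of $k$ disjoint lines, which belong to the families $i_1,\dots,i_k$. By \eqref{eq:P}, every clone at level $s$ belongs to one of these families. We can therefore colour all the clones at level $s$ with $k$ colours, so that colour $j$ contains the $j$-th line and is contained in family $i_j$. If colours are inherited, all of them are still present at level $t$.

Given the genealogy up to level $s$, there are at most $N^N$ colourings in which each colour $j$ is a non-empty subset of family $i_j$. For each of them, the colours follow the Moran model with rates $\lambda(z_{i_j})/\eps$. By Lemma~\ref{lem:moran}, the conditional expectation of $\theta^{J_{s,t}}$, on the event that some such colouring keeps all its colours up to level $t$, is at most
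\[
CN^N\exp\big(-(t-s)\,\Lambda(\lambda(z_{i_1}),\dots,\lambda(z_{i_k}))/\eps\big).
\]
Multiply these bounds by successive conditioning, and use $\theta\leq1$ on the removed levels. Since $\Lambda$ is bounded and continuous, we get $\E^\pi_z[\theta^{J_{u,v}};\Gamma]\leq C\e^{-(\mathcal C_2(F)-o_\delta(1))/\eps}$. This proves \eqref{eq:block}.\medskip

\textbf{Summation.} Decompose $\E^\pi[\theta^J]$ according to the classes of the $m$ skeletons. The number of terms does not depend on $\eps$. For each non-zero term, choose the representatives $F_1,\dots,F_m$ from a single realisation. By the Markov property, \eqref{eq:block} and \eqref{eq:glue}, this term is at most $\e^{-(\inf\calS^\pi-m\gamma)/\eps}$. Let $\eps\to0$, then $\gamma\to0$.
\end{proof}

\begin{Lem}\label{lem:lower}
If $\pi$ contains all the vertex levels of an $N$-tree $\calT$, then
\[
\liminf_{\eps\to0}\eps\log\E^\pi[\theta^J]\geq-\calS^\pi(\calT).
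\]
\end{Lem}

\begin{proof}
Cut the edges of $\calT$ at the levels of $\pi$. In a block $(u,v]$, the tree then consists of $k\leq N$ edges, from points $x_1,\dots,x_k$ of level $u$ to points $y_1,\dots,y_k$ of level $v$. The $x_i$ may coincide. Each of them is an end point of an edge of the previous block, or the initial point in the first block.

We claim that for all $\gamma,\delta'>0$ there is $\delta>0$ with the following property. If $\eps$ is small and each ball $\calO_\delta(x_i)$ contains a clone of $z$, then
\begin{multline}\label{eq:lowblock}
\E_z^\pi\big[\theta^{J_{u,v}};\text{ each $\calO_{\delta'}(y_i)$ contains a clone at level }v\big]\\
\geq\exp\bigg(-\frac1\eps\Big[\sum_iU_\lambda(x_i,y_i)+(v-u)\Lambda(\lambda(x_1),\dots,\lambda(x_k))+\gamma\Big]\bigg).
\end{multline}
The same clone may serve for several balls. The lemma follows from this claim and the Markov property, by choosing the radii backwards from the last block.

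To prove the claim, choose labels $n_i$ with $z_{n_i}\in\calO_\delta(x_i)$, and let $K$ be the set of these labels. Assign to each clone outside $K$ a parent in $K$, in such a way that each $n\in K$ receives at least $\#\{i:n_i=n\}-1$ clones. This is possible because $k\leq N$. Consider the event that, during $(u,u+\eps]$, each clone outside $K$ is killed exactly once and picks its assigned parent, and no other killing occurs. All rates lie between $c/\eps$ and $C/\eps$, so its probability is bounded below independently of $\eps$. It involves at most $N$ killings. On this event, the clones at level $u+\eps$ can be divided into $k$ non-empty colours, with colour $i$ contained in family $n_i$.

Require in addition that all these colours survive up to level $v$, and call $\Gamma$ the resulting event. It depends only on the genealogy, and Lemma~\ref{lem:moran} gives
\[
\E_z^\pi[\theta^{J_{u,v}};\Gamma]\geq c\exp\big(-(v-u)\,\Lambda(\lambda(z_{n_1}),\dots,\lambda(z_{n_k}))/\eps\big).
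\]
Given a genealogy in $\Gamma$, pick one clone of each colour at level $v$. Their ancestral lines are disjoint on $[u+\eps,v]$. By Lemma~\ref{lem:small}~ii), with conditional probability at least $1/2$, the $i$-th line is in $\calO_{2\delta}(x_i)$ at level $u+\eps$ for every $i$. From that level on, the $k$ lines move independently according to $\Pt$. By Lemma~\ref{lem:ld}~ii), if $\delta$ is small, the $i$-th line ends in $\calO_{\delta'}(y_i)$ with probability at least $\e^{-(U_\lambda(x_i,y_i)+\gamma/(2N))/\eps}$. Together with the continuity of $\Lambda$, this proves \eqref{eq:lowblock}.
\end{proof}

\subsection{Small noise analysis at fixed \texorpdfstring{$N$}{N}}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Let $s,s'>1$ be conjugate exponents. Since $\theta^{sJ}\leq\theta^J$, H\"older's inequality gives
\begin{align*}
\E[\theta^J]&=\E^\pi[\theta^JZ]\leq\E^\pi[\theta^J]^{1/s}\,\E^\pi[Z^{s'}]^{1/s'},\\
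\E^\pi[\theta^J]&=\E^\pi[\theta^JZ^{1/s}Z^{-1/s}]\leq\E[\theta^J]^{1/s}\,\E^\pi[Z^{-s'/s}]^{1/s'}.
\end{align*}
In the first line, let $\eps\to0$ and then $|\pi|\to0$. Lemmas~\ref{lem:freeze}, \ref{lem:freezetree} and~\ref{lem:upper} yield
\[
\limsup_{\eps\to0}\eps\log\E[\theta^J]\leq-S_N(\theta)/s .
\]
In the second line, do the same along partitions containing the vertex levels of a given tree $\calT$ of finite cost. Lemmas~\ref{lem:freeze}, \ref{lem:freezetree} and~\ref{lem:lower} yield
\[
\liminf_{\eps\to0}\eps\log\E[\theta^J]\geq-s\,\calS(\calT).
\]
Letting $s\downarrow1$ and optimising over $\calT$ proves \eqref{eq:main}.

For $\theta=(1-1/N)^2$, it follows that $\eps\log(1+V_N^\eps)\to2U_*-S_N(\theta)$. The tree made of one optimal arc from $x_0$ to $B$ costs $U_*+(1-1/N)\int\lambda\,\dd l$, which is at most $(2-1/N)U_*$ by \eqref{eq:pos}. The limit is therefore positive, so it is also the limit of $\calE_N^\eps$. Finally, the total killing rate lies between $c/\eps$ and $C/\eps$ by Lemma~\ref{lem:rate}, so that $\eps\log\E[J]\to0$.
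\end{proof}

\subsection{From \texorpdfstring{$N$}{N} clones to two clones}\label{sec:dual}

\begin{proof}[Proof of Theorem~\ref{th:dual}]
Put $\theta=(N-1)/(N+1)$. For $x$ and $y$ on the same level, let $f(x,y)$ be the expectation of $(N+1)^{-J^{(2)}}$ for two clones started at $x$ and $y$. Then $f$ is symmetric, and equals $1$ at level $l_B$. For a configuration $z$ of $N$ clones on one level, let
\[
F(z)=\sum_{i\neq j}f(z_i,z_j).
\]

Run independent level-indexed processes $Y^1,\dots,Y^N$ from $z$, with scores $\zeta_1,\dots,\zeta_N$. Let $L=\min_n\zeta_n$. If $L<l_B$, let $n_*$ be the label of the killed clone, and otherwise let $n_*=0$. For $i\neq j$, we have
\begin{multline*}
f(z_i,z_j)=\E\big[f(Y_L^i,Y^j_L);\,n_*\notin\{i,j\}\big]\\
+\frac1{N+1}\Big(\E\big[f(Y_L^i,Y_L^i);\,n_*=j\big]+\E\big[f(Y^j_L,Y^j_L);\,n_*=i\big]\Big).
\end{multline*}
Indeed, condition on $l=l_B\wedge\min_{n\neq i,j}\zeta_n$, which is independent of $(Y^i,Y^j)$, and apply the Markov property of the two-clone algorithm at the level $l\wedge\zeta_i\wedge\zeta_j=L$.

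On $\{L<l_B\}$, let $F_1$ be the sum of $f(Y_L^i,Y_L^j)$ over ordered pairs of distinct survivors, and let $F_2$ be the sum of $f(Y_L^i,Y_L^i)$ over survivors. Summing the last identity over $i\neq j$ gives
\[
F(z)=N(N-1)\,\P(L=l_B)+\E\Big[F_1+\frac2{N+1}F_2;\ L<l_B\Big].
\]
Let $z'$ be the configuration after the killed clone has been restarted. Averaged over the choice of the parent, $F(z')$ equals
\[
F_1+\frac2{N-1}(F_1+F_2)=\frac1\theta\Big(F_1+\frac2{N+1}F_2\Big).
\]
Hence $F(z)=N(N-1)\P(L=l_B)+\theta\,\E[F(z');L<l_B]$. Iterate this relation along the algorithm. The remainder after $n$ steps is at most $N^2\theta^n$, so $F(z)=N(N-1)\E_z[\theta^{J^N}]$. Taking all $z_i=x_0$, and noting that $P_0=p^2$, gives \eqref{eq:dual}.\medskip

Let $\beta=1+\frac1{2(N-1)}$. Bernoulli's inequality gives $\theta^{-\beta}\geq1+\frac{2\beta}{N-1}=(\frac N{N-1})^2$. Thus $\theta^\beta\leq(1-1/N)^2\leq\theta$. By Jensen's inequality,
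\[
\E[\theta^{J^N}]^\beta\leq\E\big[(p^{\eps,N})^2\big]\leq\E[\theta^{J^N}].
\]
Dividing by $p^2$, and using $(1+R_N)^\beta\geq1+R_N$, gives \eqref{eq:sandwich}.
\end{proof}

After each killing, two clones are at the same point. Consequently
\begin{equation}\label{eq:Pk}
P_k=2^k\big(\mathcal K^kq^2\big)(x_0),\qquad\mathcal K(x,\cdot)=\int_{[\xi(x),l_B)}\P_x(\zeta\in\dd l)\,\P_x(\zeta\geq l,\ Y_l\in\cdot\,).
\end{equation}
The next lemma allows us to pass from the second moment to the variance.

\begin{Lem}\label{lem:var}
In the general setting, suppose that $p\leq1/2$. Then $V_N^\eps\geq(\log2)^2/(2N^2)$. Moreover there is a universal constant $C$ such that $R_N/4\leq V_N^\eps\leq R_N$ whenever $N\geq C\log(1/p)$.
\end{Lem}

\begin{proof}
The map $l\mapsto p_l$ is continuous, so we can choose $l$ with $p_l^N=1/2$. With probability $1/2$, no clone is killed below level $l$. Given this event, the clones are i.i.d.\ at level $l$, and by unbiasedness $p^{\eps,N}/p$ has conditional mean $1/p_l=2^{1/N}$. Hence $V_N^\eps\geq\frac12(2^{1/N}-1)^2$, which gives the first claim.

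Put $\ell=\log(1/p)$. By \eqref{eq:Pk} and the Cauchy--Schwarz inequality,
\[
P_1=2\int_{l_0}^{l_B}\E_{x_0}\big[q(Y_l)^2;\zeta\geq l\big]\,\dd(-p_l)\geq2\int_{l_0}^{l_B}\frac{p^2}{p_l}\,\dd(-p_l)=2p^2\ell .
\]
Thus $\ell\leq(N+1)R_N/2$. Since $p^{1/(N-1)}\geq1-\ell/(N-1)$, the bounds \eqref{eq:sandwich} give
\[
R_N\geq V_N^\eps\geq R_N\Big(1-\frac\ell{N-1}-\frac{N+1}{2(N-1)}\Big),
\]
and the second claim follows.
\end{proof}

\subsection{Small noise analysis for a growing number of clones}

\begin{Lem}\label{lem:Pk}
For every $k\geq1$, $\lim_{\eps\to0}\eps\log P_k=-w_k$.
\end{Lem}

\begin{proof}
We apply Lemma~\ref{lem:ld} with $g^\eps=0$ to \eqref{eq:Pk}. The function $\psi(x,y)=U_0(x,y)+M(x,\xi(y))$ is uniformly continuous on $\Delta$. Let $\gamma>0$.

For the upper bound, partition $D_0$ into finitely many sufficiently small cells. By Lemma~\ref{lem:ld}~i), for small $\eps$, all $(x,y)\in\Delta$ and all $x'$ in the cell of $x$,
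\[
\mathcal K(x',\text{cell of }y)\leq\e^{-(\psi(x,y)-\gamma)/\eps},\qquad q(x')^2\leq\e^{-(2U(x,B)-\gamma)/\eps}.
\]
Decompose \eqref{eq:Pk} according to the cells of the $k$ successive points. A sequence of cells contributes only if it contains points $x_1,\dots,x_k$ with non-decreasing levels. Its contribution is then at most $2^k\e^{-(w_k-(k+1)\gamma)/\eps}$.

For the lower bound, continuity allows us to restrict \eqref{eq:wk} to $l_0<\xi(x_1)<\dots<\xi(x_k)<l_B$. The two estimates of Lemma~\ref{lem:ld}~ii), applied one after the other, show that for every $\delta'>0$ there is $\delta>0$ such that
\[
\mathcal K(x',\calO_{\delta'}(x_j))\geq\e^{-(\psi(x_{j-1},x_j)+\gamma)/\eps}\qquad\text{for }x'\in D_0\cap\calO_\delta(x_{j-1})
\]
and small $\eps$. Also $q^2\geq\e^{-(2U(x_k,B)+\gamma)/\eps}$ near $x_k$. Choosing the radii backwards from $x_k$ gives the result.
\end{proof}

\begin{Lem}\label{lem:w1}
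One has $\loss_1=\sup_l\loss(l)\geq0$.
\end{Lem}

\begin{proof}
Let $h(y)=U_0(x_0,y)+U(x_0,\xi(y))+2U(y,B)$, so that $\sup_l\loss(l)=2U_*-\inf_{D_0}h$. Since $M\geq U$, we have $w_1\geq\inf h$.

Conversely, let $y\in D_0$ and $l=\xi(y)$, and suppose first that $U(x_0,l)<U_*$. Continue an optimal arc from $x_0$ to level $l$ by an orbit. This orbit cannot reach $B$, so it reaches $A$. If $l'\geq l$ is the maximal level of the whole path, then $M(x_0,l')\leq U(x_0,l)$. Let $y'$ be the first point of level $l'$ on an optimal arc from $y$ to $B$. Then
\[
U_0(x_0,y')+2U(y',B)\leq U_0(x_0,y)+2U(y,B),
\]
so that $w_1\leq h(y)$. The choice $y=x_0$ gives $w_1\leq2U_*$. Finally, if $U(x_0,l)\geq U_*$, then $h(y)\geq2U_*\geq w_1$.
\end{proof}

\begin{Lem}\label{lem:S2}
Under Assumption~\ref{ass:2}, $M(x,l)=U(x,l)$, and $(1-\theta)w_\infty\leq S_2(\theta)\leq w_\infty$ for all $\theta\in(0,1]$.
\end{Lem}

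\begin{proof}
An optimal arc to level $l$ can be continued by an orbit, which stays below $l$ and reaches $A$. Hence $M=U$. The upper bound on $S_2(\theta)$ follows from $\E[\theta^{J^{(2)}}]\geq\theta^kP_k$, Theorem~\ref{th:fixed} and Lemma~\ref{lem:Pk}.

Let $\calT$ be a $2$-tree of finite cost, and put $\mathcal I=\sum_eI(\pa x^e)$. By \eqref{eq:pos} we have $X(\calT)\leq\mathcal I$, so \eqref{eq:N2} gives $\calS(\calT)\geq(1-\theta)(\mathcal I+X(\calT))$. It remains to show that $\mathcal I+X(\calT)\geq w_\infty$.

Choose a line of edges from the root to level $l_B$. Call it the trunk, and write $y_l$ for its position at level $l$. Since at most two edges are alive at each level, the other edges form unbranched side branches. These start at vertices of the trunk and are alive on disjoint intervals of levels. Take a partition $l_0=s_0<\dots<s_k=l_B$ in which each of these intervals is a block, and all other blocks are shorter than $\delta$. Use the points $x_j=y_{s_j}$ in \eqref{eq:wk}.

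The sum of the $U_0(x_{j-1},x_j)$ is at most the action of the trunk, and $U(x_k,B)=0$. On the block of a side branch, $U(x_{j-1},s_j)$ is at most the action of that branch. On any other block, follow the solution of $\dot{\pa x}=b+\lambda a\nabla\xi$ from $x_{j-1}$. Its level increases at the speed $-b\cdot\nabla\xi\geq c$, and \eqref{eq:square} gives
\[
U(x_{j-1},s_j)\leq(\lambda(x_{j-1})+C\delta)(s_j-s_{j-1}).
\]
The map $l\mapsto\lambda(y_l)$ is bounded and has at most countably many discontinuities, so these Riemann sums converge to $X(\calT)$ as $\delta\to0$. Thus $w_\infty\leq\mathcal I+X(\calT)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:growing}]
i) The first assertion is Lemma~\ref{lem:w1}. Let $\alpha>0$ and write $N=N_\eps$. By Lemma~\ref{lem:var}, $\calE^\eps_N=\eps\log(NR_N)+o(1)$. By Lemma~\ref{lem:Pk}, the $k$-th term of the series $NR_N$ has exponential rate $\loss_k-(k-1)\alpha$, which is $\loss_1\geq0$ for $k=1$. The terms with $k>K$ add up to at most $p^{-2}N^{-K}$, whose rate $2U_*-K\alpha$ is negative for $K$ large. This proves \eqref{eq:intro2}.\medskip

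ii) By the first part of Lemma~\ref{lem:var}, $V_N^\eps\geq cN^{-2}(1+V_N^\eps)$. Hence
\begin{equation}\label{eq:subexp}
\calE^\eps_N=\eps\log(1+V_N^\eps)+o(1)\qquad\text{whenever }\eps\log N\to0 .
\end{equation}
In that case Lemma~\ref{lem:Pk} also gives $\liminf\eps\log(1+R_N)\geq\loss_k$ for every $k$. For fixed $N$, the claim now follows from \eqref{eq:sandwich}.\medskip

iii) The identity $M=U$ is in Lemma~\ref{lem:S2}. Let $N=N_\eps\to\infty$ with $\eps\log N\to0$. By \eqref{eq:sandwich} and \eqref{eq:subexp}, $\calE_N^\eps=\eps\log(1+R_N)+o(1)$, and we have just seen that the lower limit is at least $\loss_\infty$. For any $\theta\in(0,1)$, eventually $1+R_N\leq p^{-2}\E[\theta^{J^{(2)}}]$. By Theorem~\ref{th:fixed} and Lemma~\ref{lem:S2}, the upper limit is at most $2U_*-(1-\theta)w_\infty$. Letting $\theta\to0$ proves \eqref{eq:intro2} for $\alpha=0$.

Finally, for fixed $N$, Theorems~\ref{th:fixed} and~\ref{th:dual} give
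\[
2U_*-S_2\Big(\frac1{N+1}\Big)-\frac{U_*}{N-1}\leq\calE_N\leq2U_*-S_2\Big(\frac1{N+1}\Big).
\]
With Lemma~\ref{lem:S2} and $w_\infty\leq w_1\leq2U_*$, this yields
\[
-\frac{U_*}{N-1}\leq\calE_N-\loss_\infty\leq\frac{2U_*}{N+1},
\]
which completes the proof.
\end{proof}

\end{document}
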